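\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\TT}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Ent}{\mathsf H}
\newcommand{\ent}{\mathsf h}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\sh}{sh}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

\title{The Cost of a Finite Window in Generative Modeling of Non-Gaussian LTI Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

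\begin{document}
\maketitle

\begin{abstract}
A behavioral Conditional Generative Model (CGM) samples the next $T$ outputs of a Linear Time-Invariant (LTI) system given its last $L$ samples. Li and Mo proved that this truncation costs exponentially little relative to the Kalman filter, with the same exponent for Gaussian and non-Gaussian noise. We show that no generator has such a guarantee relative to the true posterior. Fix a stable observable system with $n$ states, $p$ linearly independent outputs, lag $\ell$, and positive definite noise covariances. Consider all i.i.d.\ noises for which shifting the sensor noise is $\Lambda$-Lipschitz in total variation. If $n>p$, the worst-case Kullback--Leibler loss of the best generator has order $T\log\Lambda/(L+T)$, for all $L,T$ and all large $\Lambda$. If the state matrix is invertible, the coefficient of $\log\Lambda$ as $\Lambda\to\infty$ lies between $nT/(L+T+\ell-1)$ and $nT/(L+T)$. For $n>p$ and every $H\ge\ell$, we also construct two smooth noise models, with $\log\Lambda=O(H)$, under which $H$ consecutive outputs have exactly the same law. In one, the Kalman predictor is nearly Bayes optimal. In the other, the output history nearly determines the state. In all lower bounds, the noise depends on the window length.
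\end{abstract}

\section{Introduction}
Predictive control needs a model of the future outputs of a plant, and scenario-based control needs their distribution. Behavioral methods build this model from recorded trajectories of a fixed length~\cite{willems,deepc}. For a deterministic LTI system, the fixed length costs nothing. A window as long as the lag determines the state, and windows one sample longer determine the whole behavior.

Several stochastic versions of this theory are available~\cite{faulwasser,sasfi}. Our starting point is the behavioral CGM of Li and Mo~\cite{limo}, whose target is the distribution of future outputs given the \emph{entire} past. Their generator reads only the last $L$ samples. For Gaussian noise, its gap to the target in the large-library limit decays exponentially in $L$~\cite[Theorem~6]{limo}. For non-Gaussian noise they obtain the same exponent, but against the best \emph{linear} predictor~\cite[Proposition~8]{limo}. One may hope that a richer generator, such as a conditional diffusion model, would restore the original target and keep an exponent that depends only on the system matrices and the noise covariances.

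The closest earlier work on this question is by Sharan et al.~\cite{sharan}. They bound the one-step loss of a window of length $L$ by $I/L$, where $I$ is the mutual information between past and future. They also show that this is tight for suitably designed finite hidden Markov models. The same loss has recently been studied for continuous-state systems~\cite{shortcontext}. For linear systems, the standard examples of polynomial forgetting have a marginally stable mode without process noise~\cite{kozdoba},~\cite[Remark~2.8]{vanhandel}. All these examples obtain long memory from the choice of dynamics. Here the dynamics are given, linear and stable, every mode is excited, and only the laws of two i.i.d.\ sequences may be chosen.

This paper determines how much a finite window can lose in that setting. For stable observable systems with linearly independent outputs and positive definite noise covariances, we prove three results.
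\begin{itemize}
\item If there are more states than outputs, the worst-case loss has order $T\log\Lambda/(L+T)$. Here $\Lambda$ is any sufficiently large bound on the sharpness of the sensor noise. The worst case thus decays like $1/L$ for \emph{every} such system, however fast its Kalman filter forgets.
\item If the state matrix is invertible, we find the leading constant as $\Lambda\to\infty$ up to a factor $1+(\ell-1)/(L+T)$. The constant is the state dimension.
\item If there are more states than outputs, no fixed window length determines the stochastic behavior. Two noise models can agree exactly on all windows of a prescribed length, although the output history nearly reveals the state in only one of them.
\end{itemize}
The upper bound follows the argument of~\cite{sharan}. The contribution lies in the lower bounds and the example, which to our knowledge are new.

\subsubsection*{Paper Structure}
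Section~\ref{sec:problem} defines the loss of a finite window. Section~\ref{sec:construction} gives the noise construction. Section~\ref{sec:limits} states the rate and the leading constant, and Section~\ref{sec:behavior} presents the two indistinguishable models. Section~\ref{sec:conclusion} concludes. Proofs are in the appendices.

\subsubsection*{Notations}
We write $y_{s:t}=\col(y_s,\dots,y_t)$, and $y_{\le t}$ for the history up to time $t$. The Euclidean and operator norms are $|\cdot|$ and $\|\cdot\|$. On $\TT=\R/\Z$, $\|\cdot\|_\TT$ is the distance to zero. We identify $\Z_M$ with $\{0,\dots,M-1\}$. Entropy, differential entropy and mutual information are $\Ent$, $\ent$ and $I$, in nats. Total variation $\TV$ takes values in $[0,1]$, and $\mmse(X\mid Y)=\E|X-\E(X\mid Y)|^2$. The Fourier transform is $\hat g(\lambda)=\int e^{2\pi i\lambda^\top x}g(x)\,dx$. The letter $c$ denotes positive constants that may change from line to line.

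\section{Problem Formulation}\label{sec:problem}
We study the system
\begin{equation}\label{eq:system}
x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+v_t,\qquad t\in\Z,
\end{equation}
with $x_t\in\R^n$ and $y_t\in\R^p$. The sequences $\{w_t\}$ and $\{v_t\}$ are i.i.d., mutually independent and centered, with covariances $Q$ and $R$. The matrices are fixed throughout. A \emph{noise model} is a choice of the two laws.

\begin{assumption}\label{as:system}
All eigenvalues of $A$ lie in the open unit disc, $(A,C)$ is observable, $C$ has rank $p$, and $Q,R\succ0$.
\end{assumption}

The lag $\ell$ is the least integer for which $\col(C,CA,\dots,CA^{\ell-1})$ has rank $n$. Hence $n\le p\ell$, and $\ell\ge2$ exactly when $n>p$. The latter case includes every single-output system of order at least two.

The input is bounded and prescribed. We let the generator know the matrices, the noise model and the whole input sequence, which only strengthens a lower bound. The forced response can then be subtracted. We therefore set $u=0$ and work with the stationary solution of~\eqref{eq:system}.

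\begin{definition}[Window Gap]
For a window length $L\ge0$ (called $T_{ini}$ in~\cite{limo}) and a horizon $T\ge1$, let
\begin{equation}\label{eq:gap}
\Delta_{L,T}=\inf_q\E\KL\bigl(p_{\rm sys}(\cdot\mid y_{\le0})\,\big\|\,q(\cdot\mid y_{1-L:0})\bigr)
=I(y_{1:T};y_{\le-L}\mid y_{1-L:0}).
\end{equation}
Here $p_{\rm sys}$ is the true conditional law of $y_{1:T}$, and $q$ ranges over all Markov kernels.
\end{definition}

The infimum is attained by the true conditional law given the window. A trajectory library that is independent of the current trajectory merely selects a kernel $q$. Thus $\Delta_{L,T}$ bounds the loss of every CGM with window $L$ from below, at every library size.

Write $\Delta_L=\Delta_{L,1}$. The chain rule and stationarity give
\begin{equation}\label{eq:chain}
\Delta_0\ge\Delta_1\ge\cdots,\qquad \Delta_{L,T}=\sum_{j=0}^{T-1}\Delta_{L+j}.
\end{equation}

We restrict the noise laws through a single regularity parameter.

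\begin{definition}[Sharpness]
The sharpness of the sensor noise is $\sh(v)=\sup_{e\ne0}\TV(v,v+e)/|e|$. Let $\mathcal M(\Lambda)$ be the set of noise models with $\sh(v)\le\Lambda$, and let
\[
\mathcal G(L,T,\Lambda)=\sup_{\mathcal M(\Lambda)}\Delta_{L,T}.
\]
\end{definition}

\begin{remark}
Gaussian, Laplace and uniform noises have finite sharpness. For a smooth density $\varphi$, we have $\sh(v)\le\frac12\int|\nabla\varphi|$, which is at most half the square root of the Fisher information. Adding an independent vector does not increase sharpness, and $\sh(\delta v)=\sh(v)/\delta$.
\end{remark}

\section{Noise Construction}\label{sec:construction}
This section builds noise with long-lived information in two steps. We first show that a process on the circle can be carried in the fine structure of the outputs, so that a window of outputs exposes only a window of that process. We then choose a process whose short windows are uninformative.

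\subsection{Embedding a Process on the Circle}
Write $\omega_t=w_{t-1}$, so that $x_t=Ax_{t-1}+\omega_t$. Call a probability density \emph{band-limited} if it is a Schwartz function whose Fourier transform has compact support. Centered band-limited densities exist with any positive definite covariance: square the Fourier transform of a smooth radial bump, normalize, and change variables linearly.

\begin{proposition}[Embedding]\label{prop:embed}
Let Assumption~\ref{as:system} hold and let $n>p$. There are an integer $0\le r\le\ell$ and vectors $d_0,\dots,d_r\in\R^p$ with the following property. Fix a finite family $\{g_\mu\}$ of band-limited densities on $\R^n$, and a centered, finitely supported random vector $V$ with covariance $R$. Then there is a constant $c_0$ such that, for each $\eta\in(0,1/2]$, one can find
\begin{itemize}
\item a number $K>0$;
\item a bounded centered sensor noise $v$ with a smooth density, covariance $R$ and $\sh(v)\le\eta^{-c_0}$, coupled to $V$ so that $|v-V|\le c_0\eta$;
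\item smooth densities $g_{\mu,\alpha,\beta}$, for $\alpha,\beta\in\TT$, having the same moments of all orders as $g_\mu$;
\end{itemize}
for which the statements below hold.

Let $(\mu_t,\alpha_t,\beta_t)$ be any i.i.d.\ sequence of labels. Given the labels, draw the $\omega_t$ independently, from $g_{\mu_t,\alpha_t,\beta_t}$ in the \emph{modulated} model and from $g_{\mu_t}$ in the \emph{plain} model. The sensor noise is independent of these variables. Define, modulo one,
\[
Z_t=\alpha_t+\beta_{t-1},\qquad \hat Z_t=K\sum_{j=0}^r d_j^\top y_{t-j}.
\]
\begin{enumerate}
\item[(i)] In the modulated model, $\|\hat Z_t-Z_t\|_\TT\le\eta$ almost surely. In the plain model, the $\hat Z_t$ are i.i.d.\ uniform on $\TT$.
\item[(ii)] In the modulated model, the conditional law of $y_{t_1:t_2}$ given all labels depends only on $\{\mu_t\}_{t\in\Z}$ and $Z_{t_1+r:t_2}$.
\item[(iii)] If $Z_{t_1+r:t_2}$ is empty, or is uniform and independent of $\{\mu_t\}_{t\in\Z}$, then $y_{t_1:t_2}$ has the same law in both models.
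\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:embed}. It multiplies $g_\mu$ by a rapidly oscillating periodic function. That this preserves the moments of a band-limited density is classical and underlies Widrow's quantization theory~\cite{widrow}. Periodic modulation is also used to hide structure in nearly Gaussian laws~\cite{clwe}. The additional point here is a choice of directions for which (ii) and (iii) hold exactly, despite the infinite impulse response of the system.

\subsection{A Code with Uninformative Short Windows}
Fix integers $D\ge2$ and $J\ge1$, and put $M=D^J$. Each element of $\Z_M$ has $J$ digits in base $D$.

\begin{lemma}\label{lem:code}
Fix flags $f_t\in\{0,1\}$ and digits $\mu_t\in\{0,\dots,D-1\}$. Let the $a_t\in\Z_M$ be independent. If $f_t=0$, let $a_t$ be uniform on $\Z_M$. If $f_t=1$, let it be uniform on the elements with leading digit $\mu_t$. Put
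\[
z_t=a_t-D^{f_{t-1}}a_{t-1}\bmod M,\qquad S_t=f_0+\dots+f_t.
\]
\begin{enumerate}
\item[(i)] If $S_H\le J$, then $z_{1:H}$ is uniform on $\Z_M^H$.
\item[(ii)] If $S_{H-1}\ge J$, then $a_H=\sum_{t=1}^H D^{S_{H-1}-S_{t-1}}z_t\bmod M$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:code}. With no flags, an observer sees only differences and never learns $a_t$. This is the mechanism behind the classical examples of filters that do not forget~\cite{kaijser}. Each flag reveals one more digit, starting from the least significant one. The informative leading digit is revealed last.

\section{Performance Limits}\label{sec:limits}
This section characterizes $\mathcal G$. We first determine its order in all three arguments and then study the leading constant.

\subsection{The Worst-Case Rate}
\begin{theorem}[Order of the window gap]\label{thm:rate}
Under Assumption~\ref{as:system}, there are positive constants $c_1,c_2,\Lambda_0$, depending only on $(A,C,Q,R)$, such that for all $L\ge0$, $T\ge1$ and $\Lambda\ge\Lambda_0$,
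\begin{equation}\label{eq:upper}
\mathcal G(L,T,\Lambda)\le\frac{T}{L+T}\,(n\log\Lambda+c_1).
\end{equation}
If $n>p$, then also
\begin{equation}\label{eq:lower}
\mathcal G(L,T,\Lambda)\ge c_2\,\frac{T}{L+T}\,\log\Lambda.
\end{equation}
The bound~\eqref{eq:lower} is achieved by noises with smooth densities and finite moments of all orders. The sensor noise is bounded and does not depend on $L$ or $T$.
\end{theorem}

The proof is in Appendix~\ref{app:rate}. For the lower bound, the sensor resolves on the order of $\log\Lambda$ bits. Random flags spread the release of these bits over a period somewhat longer than the window.

For $n>p$, a one-step loss of $\epsilon$ can therefore be guaranteed over $\mathcal M(\Lambda)$ with a window of order $\epsilon^{-1}\log\Lambda$ as $\epsilon\to0$, and with no window of smaller order. For Gaussian noise, a window of order $\log(1/\epsilon)$ suffices. There is no conflict with~\cite[Proposition~8]{limo}. Theorem~\ref{thm:rate} shows that the linear benchmark in that result cannot be replaced by the true posterior, whichever generator is used.

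\subsection{The Leading Constant}
When $A$ is invertible, as it is for any sampled continuous-time plant, the factor $n$ in~\eqref{eq:upper} cannot be reduced. The next result does not require $n>p$.

\begin{theorem}[Leading constant]\label{thm:constant}
Let Assumption~\ref{as:system} hold and let $A$ be invertible. For all fixed $L\ge0$ and $T\ge1$,
\[
\frac{nT}{L+T+\ell-1}\le\liminf_{\Lambda\to\infty}\frac{\mathcal G(L,T,\Lambda)}{\log\Lambda}
\le\limsup_{\Lambda\to\infty}\frac{\mathcal G(L,T,\Lambda)}{\log\Lambda}\le\frac{nT}{L+T}.
\]
In particular, if $n=p$, the limit exists and equals $nT/(L+T)$.
\end{theorem}

The proof, in Appendix~\ref{app:constant}, uses a different construction. Both noises are drawn from random codebooks, in the spirit of channel resolvability~\cite{hanverdu}. The codebooks are just large enough for a window of outputs to look diffuse at resolution $1/\Lambda$, while long records have a low entropy rate.

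\section{Consequences for Behavioral Models}\label{sec:behavior}
A large Kullback--Leibler loss could concern only digits that are irrelevant for control. This section shows that a window can also miss the state itself, and that the law of the window gives no warning of this.

Let $O=\col(CA,\dots,CA^T)$ and $\mathcal E_{\rm or}=\E|y_{1:T}-Ox_0|^2$. This is the prediction error of an oracle that knows $x_0$. The steady-state Kalman predictor has error
\[
\mathcal E_{\rm KF}=\mathcal E_{\rm or}+\tr(OPO^\top),
\]
where $P\succ0$ is its filtering error covariance. Both numbers are the same for all noise models. If $n>p$, then $CA\ne0$, and so $\mathcal E_{\rm KF}>\mathcal E_{\rm or}$.

\begin{theorem}[Equal windows, different posteriors]\label{thm:twin}
Let Assumption~\ref{as:system} hold, let $n>p$, and fix $T\ge1$ and $\epsilon\in(0,1)$. There is a constant $c$ such that, for every $H\ge\ell$, the class $\mathcal M(e^{cH})$ contains two noise models with the following properties. They have smooth densities, the same sensor noise, and the same finite moments of all orders. Moreover:
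\begin{enumerate}
\item[(a)] The laws of $y_{1:H}$ coincide. The laws of $y_{1:H+1}$ are at total variation distance at least $1-\epsilon$.
\item[(b)] In the first model, $\mmse(y_{1:T}\mid y_{\le0})\ge\mathcal E_{\rm KF}-\epsilon$.
\item[(c)] In the second model, $\mmse(x_0\mid y_{\le0})\le\epsilon$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:twin}. In the second model, the process noise writes its own quantized value into the leading digit of the code of Lemma~\ref{lem:code}.

\begin{corollary}\label{cor:oracle}
In the second model of Theorem~\ref{thm:twin}, whenever $L+T\le H$,
\[
\mmse(y_{1:T}\mid y_{1-L:0})\ge\mathcal E_{\rm KF}-\epsilon,\qquad
\mmse(y_{1:T}\mid y_{\le0})\le\mathcal E_{\rm or}+\|O\|^2\epsilon.
\]
\end{corollary}
\begin{proof}
By (a) and stationarity, the first quantity is the same in both models, so (b) bounds it. The second bound follows from (c), since $y_{1:T}-Ox_0$ is centered and independent of $(x_0,y_{\le0})$.
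\end{proof}

Thus no predictor with window $L$ improves appreciably on the Kalman predictor, while the true posterior nearly matches the oracle. For example, take
\[
A=\begin{bmatrix}0&1\\0&0\end{bmatrix},\quad C=\begin{bmatrix}1&0\end{bmatrix},\quad
Q=\begin{bmatrix}\theta&0\\0&1\end{bmatrix},\quad R=\theta,\quad T=1.
\]
Then $\mathcal E_{\rm KF}=1+2\theta$ and $\mathcal E_{\rm or}=2\theta$. A window of any prescribed length can therefore lose an arbitrarily large factor in mean square error, although outputs two or more steps apart are independent.

\begin{remark}[Libraries of fixed depth]
Start the plant in its stationary state and apply a causal controller whose initial state and excitation are independent of the plant noises. The first $H$ input-output pairs are a function of these controller variables and of $H$ unforced outputs. By (a), a library of independent trajectories of length $H$ has the same law in the two models, whatever its size. Hence no depth that depends only on the system matrices and covariances suffices for a fundamental lemma that recovers the output law from input-output windows. This does not apply to methods that examine longer stretches of a single record.
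\end{remark}

\begin{remark}[Exponential sharpness is necessary]
The excess mean square error of a window is the mean squared difference of two conditional means. By the inequalities of H\"older and Pinsker, it is at most $(8\,\E|y_{1:T}|^4\,\Delta_{L,T})^{1/2}$. For fixed $T$ and bounded fourth moments, \eqref{eq:upper} shows that a fixed excess error at window $L$ requires $\log\Lambda$ to grow at least linearly in $L$. The fourth moments in our construction are bounded uniformly in $H$, so its sharpness $e^{cH}$ is optimal in this sense, up to the value of $c$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
The exponential guarantee of the behavioral CGM does not extend from the Kalman predictor to the true posterior uniformly over non-Gaussian noise. Under Assumption~\ref{as:system} with $n>p$, the best uniform guarantee has order $T\log\Lambda/(L+T)$, and windows of a fixed length do not determine the output law. For invertible $A$, the state dimension is the best leading constant. Our noise models depend on the window length, and we make no claim about the decay of $\Delta_L$ for one fixed model. We also leave open the rate in $L$ at fixed $\Lambda$ when $n=p$, and the leading constant for singular $A$.

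\appendices

\section{Proof of Proposition~\ref{prop:embed}}\label{app:embed}
\begin{proof}
\textbf{Part I: Directions.}
Let $\mathcal V_0=\{0\}$, and let $\mathcal V_j$ be the range of $[C^\top\ A^\top C^\top\ \cdots\ (A^\top)^{j-1}C^\top]$. Then $\mathcal V_{\ell-1}\ne\mathcal V_\ell=\R^n$. Choose $d_0$ with $(A^\top)^{\ell-1}C^\top d_0\notin\mathcal V_{\ell-1}$. Since $\mathcal V_\ell=\R^n$, we can choose $d_1,\dots,d_\ell$ such that $\sum_{j=0}^\ell(A^\top)^{\ell-j}C^\top d_j=0$. Let $r$ be the largest index with $d_r\ne0$. Define
\begin{equation}\label{eq:F}
F_0=0,\qquad F_{j+1}=A^\top F_j+C^\top d_j\quad(0\le j\le\ell).
\end{equation}
Then $F_{\ell+1}=0$, $F_j\in\mathcal V_j$, and $F_\ell\notin\mathcal V_{\ell-1}$. For $j\ge1$, $F_j\in\mathcal V_{j-1}$ would imply $F_{j+1}\in\mathcal V_j$. Hence $F_j\notin\mathcal V_{j-1}$ for all $1\le j\le\ell$.

It follows that $F=[F_1\ \cdots\ F_\ell]$ has independent columns. If $\Pi$ is the orthogonal projection with kernel $\mathcal V_1$, then $\Pi F_2,\dots,\Pi F_\ell$ are also independent. Substituting $C^\top d_j=F_{j+1}-A^\top F_j$ gives
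\begin{equation}\label{eq:fir}
\sum_{j=0}^r d_j^\top y_{t-j}=\sum_{j=1}^\ell F_j^\top\omega_{t+1-j}+\sum_{j=0}^r d_j^\top v_{t-j}.
\end{equation}

Let $\sigma>0$ be a common lower bound on $|C^\top d_r|$, on $|Fk|$ for nonzero $k\in\Z^\ell$, and on $|\sum_{j\ge2}k_j\Pi F_j|$ for nonzero $(k_2,\dots,k_\ell)\in\Z^{\ell-1}$. Let all $\hat g_\mu$ vanish outside the ball of radius $\rho$. Fix $K_0\ge1$ with
\begin{equation}\label{eq:K}
K_0\sigma>(2+\|A\|)\rho.
\end{equation}

\textbf{Part II: Sensor noise.}
Consider the numbers $K_0d_j^\top\mathsf v$, where $0\le j\le r$ and $\mathsf v$ is an atom of $V$. Suppose there are $s_0$ of them. Given an integer $m\ge2$, Dirichlet's simultaneous approximation theorem provides an integer $1\le m'\le m^{s_0}$ whose product with each of these numbers is within $1/m$ of an integer. Put
\[
K=m'K_0,\qquad \delta=\frac1{Km},\qquad v=\sqrt{1-\delta^2}\,V+\delta R^{1/2}\xi.
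\]
Here $\xi$ is independent of $V$ and has a smooth compactly supported density, mean zero and identity covariance. Then $v$ is centered with covariance $R$, and
\[
|v-V|\le c\delta,\qquad \|Kd_j^\top v\|_\TT\le c/m,\qquad \sh(v)\le c/\delta\le cK_0m^{s_0+1}.
\]
Take $m=\lceil c'/\eta\rceil$ with $c'$ so large that $\|Kd_j^\top v\|_\TT\le\eta/(2r+2)$. The stated bounds on $v$ then hold for a suitable $c_0$.

\textbf{Part III: Process noise.}
Let $\Psi$ be a smooth probability density on $\TT^\ell$, supported where each coordinate is within $\eta/(2\ell)$ of zero. Write $\Psi(\vartheta)=\sum_{k\in\Z^\ell}\psi_ke^{-2\pi ik^\top\vartheta}$, so that $\psi_0=1$. Since $\ell\ge2$, we may set
\[
g_{\mu,\alpha,\beta}(\omega)=g_\mu(\omega)\,\Psi\bigl(KF^\top\omega-\col(\alpha,\beta,0,\dots,0)\bigr).
\]
This is a nonnegative Schwartz function, and
\begin{equation}\label{eq:ghat}
\hat g_{\mu,\alpha,\beta}(\lambda)=\sum_{k\in\Z^\ell}\psi_k\,e^{2\pi i(k_1\alpha+k_2\beta)}\,\hat g_\mu(\lambda-KFk).
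\end{equation}
By~\eqref{eq:K}, the closed balls of radius $\rho$ around the points $KFk$ are disjoint. So~\eqref{eq:ghat} equals $\hat g_\mu$ near the origin. Hence $g_{\mu,\alpha,\beta}$ is a probability density with the moments of $g_\mu$.

Multiply~\eqref{eq:fir} by $K$. In the modulated model, the first sum on the right is then within $\eta/2$ of $\alpha_t+\beta_{t-1}$ modulo one, and the second is within $\eta/2$ of zero. In the plain model, $KF_1^\top\omega_t$ is uniform modulo one, because $\hat g_\mu(jKF_1)=0$ for all integers $j\ne0$. It is independent of the other terms of $\hat Z_t$ and of all earlier $\hat Z$, jointly. This proves (i).

\textbf{Part IV: The law of a window.}
Fix vectors $s_t\in\R^p$ that vanish outside $[t_1,t_2]$. Define $\lambda_t=0$ for $t>t_2$ and $\lambda_t=A^\top\lambda_{t+1}+C^\top s_t$ otherwise. Then $\sum_ts_t^\top Cx_t=\sum_t\lambda_t^\top\omega_t$, and $\lambda_t\to0$ geometrically as $t\to-\infty$. Given the labels, the characteristic function of $y_{t_1:t_2}$ in the modulated model is therefore
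\begin{equation}\label{eq:cf}
\prod_t\E e^{2\pi is_t^\top v_t}\ \prod_t\hat g_{\mu_t,\alpha_t,\beta_t}(\lambda_t).
\end{equation}
If some $\lambda_t$ is farther than $\rho$ from $KF\Z^\ell$, this expression vanishes for all labels, and so does its plain counterpart.

Otherwise there are unique $k_t\in\Z^\ell$ with $|\lambda_t-KFk_t|\le\rho$. They do not depend on the labels. They vanish for $t>t_2$ and for all sufficiently negative $t$. The recursion for $\lambda_t$ and~\eqref{eq:K} give, for every $t$,
\begin{equation}\label{eq:near}
\bigl|K(Fk_t-A^\top Fk_{t+1})-C^\top s_t\bigr|\le(1+\|A\|)\rho<K\sigma.
\end{equation}
Apply $\Pi$, using $\Pi C^\top=0$, $\Pi F_1=0$ and $\Pi A^\top F_j=\Pi F_{j+1}$. We obtain
\[
\Bigl|\sum_{j=2}^\ell(k_{t,j}-k_{t+1,j-1})\,\Pi F_j\Bigr|<\sigma.
\]
By the choice of $\sigma$, all these integer coefficients vanish. With $\kappa_t=k_{t,1}$, this means $k_{t,j}=\kappa_{t+j-1}$. Then~\eqref{eq:F} yields
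\[
Fk_t-A^\top Fk_{t+1}=\sum_{j=0}^r\kappa_{t+j}\,C^\top d_j.
\]
Suppose $\kappa\ne0$, and let $t_0$ be the first index with $\kappa_{t_0}\ne0$. At $t=t_0-r$, the last sum equals $\kappa_{t_0}C^\top d_r$, whose norm is at least $\sigma$. By~\eqref{eq:near}, $s_{t_0-r}\ne0$, so $t_0\ge t_1+r$. Thus $\kappa$ is supported in $[t_1+r,t_2]$.

By~\eqref{eq:ghat}, the labels $\alpha_t,\beta_t$ enter~\eqref{eq:cf} only through the factor
\[
\exp\Bigl(2\pi i\sum_t(\kappa_t\alpha_t+\kappa_{t+1}\beta_t)\Bigr)
=\exp\Bigl(2\pi i\sum_{t=t_1+r}^{t_2}\kappa_tZ_t\Bigr).
\]
This proves (ii).

Now assume the hypothesis of (iii). If $\kappa=0$, then~\eqref{eq:cf} equals its plain counterpart. If $\kappa\ne0$, the factor above has conditional mean zero given $\{\mu_t\}$. The plain counterpart also vanishes, since $|\lambda_{t_0}|\ge K\sigma-\rho>\rho$. The two characteristic functions therefore agree, which proves (iii).
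\end{proof}

\section{Proof of Lemma~\ref{lem:code}}\label{app:code}
\begin{proof}
Iterating $a_t=z_t+D^{f_{t-1}}a_{t-1}$ gives the formula in (ii) with the extra term $D^{S_{H-1}}a_0$. This term vanishes modulo $M$ when $S_{H-1}\ge J$.

For (i), put $S_{-1}=0$. We prove the following claim for $0\le t\le H$ by induction: $z_{1:t}$ is uniform, and given $z_{1:t}$, the variable $a_t$ is uniform on an arithmetic progression with difference $D^{S_{t-1}}$ and $D^{J-S_t}$ terms. Each $a_t$ is uniform on a set $\mathcal I_t$ of $D^{J-f_t}$ consecutive integers, so the claim holds for $t=0$.

Assume the claim for $t-1$ and condition on $z_{1:t-1}$. Then $D^{f_{t-1}}a_{t-1}$ is uniform on a coset $b+D^{S_{t-1}}\Z_M$, and it is independent of $a_t$. Hence $(a_t,z_t)$ is uniform on
\[
\{(a,z)\in\mathcal I_t\times\Z_M:\ a\equiv z+b\pmod{D^{S_{t-1}}}\}.
\]
Since $S_t\le J$, the number $D^{S_{t-1}}$ divides $|\mathcal I_t|$. For each $z$, the admissible values of $a$ thus form a progression with difference $D^{S_{t-1}}$ and exactly $D^{J-S_t}$ terms. This proves the claim for $t$.
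\end{proof}

\section{Proof of Theorem~\ref{thm:rate}}\label{app:rate}
\subsection{Upper bound}
\begin{lemma}\label{lem:info}
Under Assumption~\ref{as:system}, there is a constant $c_1$ such that $I(x_1;y_{1:H})\le n\log\Lambda+c_1$ for all $H\ge1$, all $\Lambda\ge1$ and all models in $\mathcal M(\Lambda)$.
\end{lemma}
\begin{proof}
Let $P_x$ be the law of $y_{1:H}$ given $x_1=x$. Conditioning on the process noise shows that
\[
\TV(P_x,P_{x'})\le\Lambda\sum_{t\ge0}|CA^t(x-x')|\le c\Lambda|x-x'|.
\]
Let $X_j$ be the cell containing $x_1$ in the cubic grid of side $2^{-j}/\Lambda$. These partitions are nested and generate the Borel sets, so
\[
I(x_1;y_{1:H})\le\Ent(X_0)+\sum_{j\ge0}I(X_{j+1};y_{1:H}\mid X_j).
\]
A uniform point of $X_0$ has differential entropy $\Ent(X_0)-n\log\Lambda$. Its second moment is bounded in terms of $A$ and $Q$. Hence $\Ent(X_0)\le n\log\Lambda+c$.

Given $X_j$, the cell $X_{j+1}$ takes at most $2^n$ values. The corresponding laws of $y_{1:H}$ are within $c2^{-j}$ of each other in total variation. They therefore have a common component of mass $1-e_j$ with $e_j\le2^nc2^{-j}$. We can generate $y_{1:H}$ by tossing a coin independent of $X_{j+1}$ and using the common component with probability $1-e_j$. Revealing the coin shows that the conditional mutual information is at most $e_j\,n\log2$. These bounds are summable in $j$.
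\end{proof}

The history $y_{\le0}$ and the outputs $y_{1:L+T}$ are independent given $x_1$. By~\eqref{eq:chain},
\[
\Delta_{L,T}\le\frac T{L+T}\sum_{j=0}^{L+T-1}\Delta_j
=\frac T{L+T}\,I(y_{1:L+T};y_{\le0})\le\frac T{L+T}\,I(x_1;y_{1:L+T}).
\]
Lemma~\ref{lem:info} now gives~\eqref{eq:upper}.

\subsection{Lower bound}
By~\eqref{eq:chain}, $\Delta_{L,T}\ge T\Delta_{L+T+\ell}$. Also $L+T+\ell+1\le(\ell+2)(L+T)$. It therefore suffices to construct, for each $L\ge\ell$, a model with $\Delta_L\ge c\log\Lambda/(L+1)$.

Apply Proposition~\ref{prop:embed} with one centered band-limited density $g_0$ of covariance $Q$, any admissible $V$, and $\eta=\Lambda^{-1/c_0}$. This fixes a sensor noise with $\sh(v)\le\Lambda$, independently of $L$. Let $m=\lfloor\log_2(1/\eta)\rfloor-3$. For $\Lambda$ large, $m\ge1$ and $m\ge c\log\Lambda$. Put
\[
J=\min(m,L+1),\qquad D=2^{\lfloor m/J\rfloor},\qquad M=D^J,\qquad \gamma=\frac J{2(L+1)}.
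\]
Then $2^{m/2}\le M\le2^m$ and $\eta\le1/(8M)$.

Let the flags be i.i.d.\ with $\Prob(f_t=1)=\gamma$, let $\mu_t=0$, and draw $a_t$ given the flags as in Lemma~\ref{lem:code}. Use the modulated model with
\[
\alpha_t=\frac{a_t+f_t/2}M,\qquad \beta_t=-\frac{D^{f_t}a_t}M,\qquad\text{so that}\qquad Z_t=\frac{z_t+f_t/2}M.
\]
The labels are i.i.d. The process noise is therefore i.i.d., with a smooth density and the moments of $g_0$.

The variable $Z_t$ is equivalent to the pair $(z_t,f_t)$ and lies on a grid of spacing $1/(2M)$. By Proposition~\ref{prop:embed}(i), rounding $\hat Z_t$ recovers it. So $Z_t$ is almost surely a function of $y_{t-r:t}$. Since $L\ge r$,
\begin{equation}\label{eq:diff}
\Delta_L=I(y_{L+1};y_{\le0}\mid y_{1:L})\ge\Ent(Z_{L+1}\mid y_{1:L})-\Ent(Z_{L+1}\mid y_{\le L}).
\end{equation}

Almost surely, infinitely many past flags equal one. By Lemma~\ref{lem:code}(ii), $y_{\le L}$ then determines $(a_L,f_L)$. Consequently
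\begin{equation}\label{eq:full}
\Ent(Z_{L+1}\mid y_{\le L})\le\Ent(f_{L+1},a_{L+1})=\Ent(f_{L+1})+\log M-\gamma\log D.
\end{equation}

By Proposition~\ref{prop:embed}(ii), $y_{1:L}$ is independent of $Z_{L+1}$ given $Z_{1:L}$. Conditioning reduces entropy, so
\begin{equation}\label{eq:win}
\Ent(Z_{L+1}\mid y_{1:L})\ge\Ent(Z_{L+1}\mid Z_{1:L})\ge\Ent(f_{L+1})+\Ent(z_{L+1}\mid z_{1:L},f_{0:L+1}).
\end{equation}
Fix the flags. The entropy of $z_{L+1}$ given $z_{1:L}$ is at least that of the fresh variable $a_{L+1}$, which is $\log M-f_{L+1}\log D$. If $S_{L+1}\le J$, it equals $\log M$ by Lemma~\ref{lem:code}(i). Markov's inequality gives $\Prob(S_L\ge J)\le(L+1)\gamma/J=1/2$. Combining~\eqref{eq:diff}--\eqref{eq:win},
\[
\Delta_L\ge\Prob(f_{L+1}=1,\ S_L<J)\log D\ge\frac{\gamma\log D}2=\frac{\log M}{4(L+1)}\ge\frac{m\log2}{8(L+1)}.
\]
This proves~\eqref{eq:lower}. \qed

\section{Proof of Theorem~\ref{thm:constant}}\label{app:constant}
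The upper bound is~\eqref{eq:upper}. Since $\Delta_{L,T}\ge T\Delta_{L+T-1}$, it suffices to prove the lower bound for $T=1$. Put $H=L+1$. For a finite set $\mathcal S\subset\Z$, let $O_{\mathcal S}=\col(CA^t)_{t\in\mathcal S}$.

\begin{lemma}\label{lem:rank}
Under the hypotheses of Theorem~\ref{thm:constant}, $\rank O_{\mathcal S}\ge n|\mathcal S|/(L+\ell)$ for every $\mathcal S\subset\{1,\dots,H\}$.
\end{lemma}
\begin{proof}
Choose $n$ independent rows of $O_{\{1,\dots,\ell\}}$, and let $n_t$ of them come from $CA^t$. Since $A$ is invertible, for every integer $j$,
\[
\rank O_{\mathcal S}=\rank O_{\mathcal S+j}\ge\sum_{t\in(\mathcal S+j)\cap[1,\ell]}n_t.
\]
Sum over the $L+\ell$ shifts $1-H\le j\le\ell-1$. Each $t\in[1,\ell]$ is counted exactly $|\mathcal S|$ times.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:constant}]
\textbf{Part I: Codebooks.}
Fix $\theta_w>0$. Put $\theta_v=p-n/(L+\ell)\ge0$ and $h=\lceil pH/\theta_w\rceil$. Constants below may depend on $L$ and $\theta_w$, but not on the small parameter $\delta>0$ or on the codebooks. Let
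\[
\Gamma=\lceil\log(1/\delta)\rceil,\qquad M_w=\lceil\delta^{-\theta_w}\rceil,\qquad M_v=\lceil\delta^{-\theta_v}\rceil.
\]
Choose $\varrho>0$ with $2\varrho^2I\preceq Q$ and $2\varrho^2I\preceq R$. Draw $\Gamma M_w$ codewords in $\R^n$ and $\Gamma M_v$ codewords in $\R^p$, independently and uniformly from the centered balls of radius $\varrho$. Address each codeword by one of $\Gamma$ \emph{colors} and by an \emph{index} within its color.

For fixed codebooks, let $W$ and $V$ be codewords with uniform addresses. Let $\xi$ be as in Appendix~\ref{app:embed}, and let $\varsigma,\varsigma'$ be vectors of fair signs, all independent. For $\delta\le\varrho$, define
\begin{align*}
\omega&=W-\E W+(Q-\Cov W)^{1/2}\varsigma,\\
v&=V-\E V+(R-\Cov V-\delta^2I)^{1/2}\varsigma'+\delta\xi.
\end{align*}
This is a noise model with $\sh(v)\le\sh(\xi)/\delta$. Finite output blocks have bounded densities and finite covariances, so their differential entropies are finite. Let
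\[
\bar\ent=\lim_{N\to\infty}\frac{\ent(y_{1:N})}N=\lim_{N\to\infty}\ent(y_1\mid y_{-N:0})
\]
be the entropy rate. Truncating the history in~\eqref{eq:gap} and passing to the limit gives
\begin{equation}\label{eq:entgap}
\Delta_L\ge\ent(y_{1:H})-\ent(y_{1:L})-\bar\ent\ge\ent(y_{1:H})-c-\bar\ent.
\end{equation}
The second step uses that $\Cov(y_{1:L})$ is fixed.

\textbf{Part II: Entropy rate.}
Given $x_1$, the codeword addresses and the signs, $y_{1:N}$ is a translate of $\delta\xi_{1:N}$. Hence
\[
\ent(y_{1:N})\le I(x_1;y_{1:N})+N\log(2^{n+p}\Gamma^2M_wM_v)+N\ent(\delta\xi).
\]
The first term is bounded in $N$ by Lemma~\ref{lem:info}. Therefore, for every choice of codebooks,
\begin{equation}\label{eq:entrate}
\bar\ent\le\Bigl(\theta_w-\frac n{L+\ell}+o(1)\Bigr)\log\frac1\delta\qquad(\delta\to0).
\end{equation}

\textbf{Part III: Entropy of a window.}
We show that some choice of codebooks has $\ent(y_{1:H})\ge-c$. Condition on all the noise ingredients except $\xi_{1:H}$ and the indices of $W_{1-h:0}$ and $V_{1:H}$. In particular, condition on all colors. This can only reduce entropy, and it makes $y_{1:H}$ a translate of $Y_{1:H}+\delta\xi_{1:H}$, where
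\[
Y_t=CA^t\sum_{j=0}^{h-1}A^jW_{-j}+V_t.
\]
Let $\pi$ be the density of $Y+\delta\xi_{1:H}$. Let $Y^*$ be a copy of $Y$ with the same codebooks and colors but fresh indices. Since $\xi$ is bounded and has a bounded density,
\begin{equation}\label{eq:collision}
\int\pi^2\le c\,\delta^{-pH}\,\Prob(|Y-Y^*|\le c\delta).
\end{equation}
By Jensen's inequality, $\ent(\pi)\ge-\log\int\pi^2$. In particular, $\ent(\pi)\ge-c-pH\log(1/\delta)$ always holds.

Suppose the $h$ process colors are distinct and the $H$ sensor colors are distinct. We average the probability in~\eqref{eq:collision} over the codebooks. The event that all process indices of $Y$ and $Y^*$ agree has probability $M_w^{-h}\le\delta^{pH}$.

Otherwise, fix both sets of indices and a time $-j$ at which the process indices differ. Let $\mathcal S$ be the set of times at which the sensor indices agree. A given $\mathcal S$ occurs with probability at most $M_v^{-|\mathcal S|}\le\delta^{\theta_v|\mathcal S|}$.

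For $t\notin\mathcal S$, the codeword $V_t$ occurs exactly once in $Y-Y^*$, namely in block $t$. Integrating over these codewords contributes a factor at most $c\delta^{p(H-|\mathcal S|)}$. The blocks in $\mathcal S$ equal $O_{\mathcal S}A^jW_{-j}$ plus a vector independent of the codeword $W_{-j}$. That codeword is uniform on a ball and $A$ is invertible, so integrating over it contributes a factor at most $c\delta^{\rank O_{\mathcal S}}$. By Lemma~\ref{lem:rank} and the choice of $\theta_v$,
\[
\theta_v|\mathcal S|+p(H-|\mathcal S|)+\rank O_{\mathcal S}\ge pH.
\]
Summing over $\mathcal S$ shows that the codebook average of $\int\pi^2$ is at most $c$. By Jensen's inequality, the codebook average of $\ent(\pi)$ is at least $-c$ for such colors.

A color repeats with probability at most $(h^2+H^2)/\Gamma$. Averaging over both colors and codebooks therefore gives
\[
\E\,\ent(\pi)\ge-c-\frac{h^2+H^2}\Gamma\,pH\log\frac1\delta\ge-c'.
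\]
Hence some choice of codebooks has $\ent(y_{1:H})\ge-c'$.

For that choice, take $\delta=\sh(\xi)/\Lambda$ in~\eqref{eq:entgap} and~\eqref{eq:entrate}. We obtain
\[
\liminf_{\Lambda\to\infty}\frac{\mathcal G(L,1,\Lambda)}{\log\Lambda}\ge\frac n{L+\ell}-\theta_w.
\]
Since $\theta_w>0$ is arbitrary, the theorem follows.
\end{proof}

\section{Proof of Theorem~\ref{thm:twin}}\label{app:twin}
We first show that nearly Gaussian noise leaves little room to improve on the Kalman predictor.

\begin{lemma}\label{lem:lsc}
Under Assumption~\ref{as:system}, for every $T$ and $\epsilon>0$ there are $\epsilon'>0$ and a weakly open neighborhood $\mathcal U$ of $\mathcal N(0,R)$ with the following property. Every noise model with $\TV(w,\mathcal N(0,Q))<\epsilon'$ and sensor law in $\mathcal U$ satisfies $\mmse(y_{1:T}\mid y_{\le0})\ge\mathcal E_{\rm KF}-\epsilon$.
\end{lemma}
\begin{proof}
Consider a sequence of models in which $w$ converges to its Gaussian counterpart in total variation, and $v$ does so weakly. It suffices to show that the lower limit of the errors is at least $\mathcal E_{\rm KF}$.

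Fix $h\ge1$, and put $y_t^\circ=y_t-CA^{t+h}x_{-h}$ for $t>-h$. These variables are independent of $(x_{-h},y_{\le-h})$. Revealing $x_{-h}$ therefore gives
\[
\mmse(y_{1:T}\mid y_{\le0})\ge\mmse(y^\circ_{1:T}\mid y^\circ_{1-h:0}).
\]
We have $y^\circ_{1-h:T}=G\omega_{1-h:T}+v_{1-h:T}$, where $G$ is block triangular with diagonal blocks $C$. Thus $G$ has full row rank. Replacing the $\omega_t$ by Gaussian vectors changes the law by $o(1)$ in total variation and gives the first term a bounded continuous density. Weak convergence of $v$ and Scheff\'e's lemma then show that $y^\circ_{1-h:T}$ converges in total variation to its Gaussian counterpart.

For $b>0$, the expected loss $\min(|\cdot|^2,b)$ of a predictor consequently differs from its Gaussian value by $o(1)$, uniformly over predictors. Anderson's inequality~\cite{anderson} states that translating a centered Gaussian vector cannot increase the probability of a symmetric convex set. So in the Gaussian model, the conditional mean minimizes this loss. Letting $b\to\infty$, the lower limit of the errors is at least the Gaussian value of $\mmse(y^\circ_{1:T}\mid y^\circ_{1-h:0})$.

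As $h\to\infty$, this value tends to $\mathcal E_{\rm KF}$. Indeed, under Assumption~\ref{as:system} the Riccati recursion converges to its steady state from every positive semidefinite initial condition~\cite[Chapter~4]{andersonmoore}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:twin}]
\textbf{Part I: Choices independent of $H$.}
Take $\epsilon'$ and $\mathcal U$ from Lemma~\ref{lem:lsc}, and put $c_A=\sum_{j\ge0}\|A^j\|$. Let $\chi$ have a centered band-limited density with covariance $Q$. For an independent centered $W$ with covariance $Q$, consider
\begin{equation}\label{eq:plain}
\sqrt{1-\tau^2}\,W+\tau\chi.
\end{equation}
If $W$ is Gaussian, this law tends to $\mathcal N(0,Q)$ in total variation as $\tau\to0$. Fix $\tau\in(0,1)$ so that the distance is below $\epsilon'/2$ and $c_A\tau\sqrt{\tr Q}\le\sqrt\epsilon/2$.

Now replace $W$ by $Q^{1/2}$ times a normalized sum of sufficiently many independent sign vectors. The density of $\tau\chi$ is bounded and continuous. By the central limit theorem and Scheff\'e's lemma, the law of~\eqref{eq:plain} is then within $\epsilon'$ of $\mathcal N(0,Q)$. The central limit theorem also provides a centered, finitely supported $V$ with covariance $R$ and law in $\mathcal U$.

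Let $b_0,\dots,b_{D_0-1}$ be the atoms of $\sqrt{1-\tau^2}\,W$. Let the $\mu_t$ be i.i.d.\ indices with the corresponding probabilities, and let $g_\mu$ be the density of $b_\mu+\tau\chi$. Put $D=\lceil2D_0/\epsilon\rceil$. We apply Proposition~\ref{prop:embed} to $\{g_\mu\}$ and $V$. Fix $\eta_0\in(0,\epsilon/4]$ so small that its sensor noise has law in $\mathcal U$ for all $\eta\le\eta_0$, and
\begin{equation}\label{eq:eta0}
2c_A\max_\mu|b_\mu|\sqrt{2\eta_0}\le\sqrt\epsilon/2.
\end{equation}

\textbf{Part II: The two models.}
Given $H\ge\ell$, set $J=H+1-r\ge1$, $M=D^J$ and $\eta=\eta_0/(JM)$. Then $\sh(v)\le\eta^{-c_0}\le e^{cH}$. Draw $a_t$ given $\mu_t$ as in Lemma~\ref{lem:code}, with all flags equal to one. Let the $U_t$ be independent and uniform on $[0,1)$, and put
\[
\alpha_t=\frac{a_t+U_t}M,\qquad \beta_t=-\frac{Da_t}M,\qquad\text{so that}\qquad Z_t=\frac{z_t+U_t}M.
\]
The first model is the plain one, and the second is the modulated one. By Proposition~\ref{prop:embed}, they have smooth densities, the same sensor noise and the same moments. The plain process noise has the law of~\eqref{eq:plain}, so Lemma~\ref{lem:lsc} proves (b).

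The block $z_{1+r:H}$ has $J-1$ entries. By Lemma~\ref{lem:code}(i), it is uniform given $\{\mu_t\}$. Hence $Z_{1+r:H}$ is uniform and independent of $\{\mu_t\}$. Proposition~\ref{prop:embed}(iii) proves the first statement of (a).

\textbf{Part III: Decoding.}
Represent $\hat Z_t$ in $[0,1)$ and define
\[
\hat z_t=\lfloor M\hat Z_t\rfloor,\qquad \hat a_t=\sum_{j=0}^{J-1}D^j\hat z_{t-j}\bmod M.
\]
Let $\hat\mu_t$ be the leading digit of $\hat a_t$. Since $J-1+r=H$, it is a function of $y_{t-H:t}$.

In the modulated model, $\hat z_t=z_t$ unless $U_t$ is within $M\eta$ of $0$ or $1$. Lemma~\ref{lem:code}(ii) then gives
\[
\Prob(\hat\mu_t\ne\mu_t)\le2JM\eta=2\eta_0.
\]
In the plain model, the $\hat z_t$ are i.i.d.\ uniform, so $\hat\mu_t$ is uniform on $\{0,\dots,D-1\}$. The event $\{\hat\mu_{H+1}<D_0\}$ thus has probability at least $1-\epsilon/2$ in the modulated model and at most $\epsilon/2$ in the plain model. This completes (a).

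Finally, work in the modulated model. Set $\hat\omega_t=b_{\hat\mu_t}$, with $b_\mu=0$ for $\mu\ge D_0$. Modulation preserves the moments of each $g_\mu$, so $\E|\omega_t-b_{\mu_t}|^2=\tau^2\tr Q$. Hence
\[
\bigl(\E|\omega_t-\hat\omega_t|^2\bigr)^{1/2}\le\tau\sqrt{\tr Q}+2\max_\mu|b_\mu|\sqrt{2\eta_0}\le\sqrt\epsilon/c_A,
\]
by the choice of $\tau$ and~\eqref{eq:eta0}. The estimate $\hat x_0=\sum_{j\ge0}A^j\hat\omega_{-j}$ is a function of $y_{\le0}$. Since $x_0=\sum_{j\ge0}A^j\omega_{-j}$, Minkowski's inequality gives $\E|x_0-\hat x_0|^2\le\epsilon$. This proves (c).
\end{proof}

\end{document}
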